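\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,indentfirst,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Outlier Eigenvalues of Dense Barab\'asi--Albert Graphs\\ and the Size of the Initial Clique}
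\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A preferential attachment graph has dependent edges, yet in the dense regime its bulk spectrum and leading eigenvalue agree to first order with those of a graph with independent edges. We ask whether any eigenvalue detects the dependence, and find that the initial clique decides the answer. We consider the Barab\'asi--Albert (B--A) multigraph on $n$ vertices that starts from a clique of size about $\theta m$ and adds $m\sim cn$ edges per step, with $\theta>0$ and $0<c<\min\{1,1/\theta\}$ fixed. We determine all outliers of its adjacency matrix on the scale of the bulk. If $\theta\le1$, the leading eigenvalue is the only one. For every $\theta>1$, the number of outliers is one, then three, then five as $c$ decreases through two sharp thresholds. The additional outliers have explicit limits, none of which is an outlier of the independent Poisson model with the same mean. Their eigenvectors are correlated with the degree fluctuations inside the initial clique.

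\tableofcontents

\section{Introduction}
\subsection{Background and related work}

Eigenvalues that separate from the bulk of a graph spectrum are usually read as evidence of structure in the expected adjacency matrix. For matrices with independent entries, this reading is supported by the theory of finite-rank perturbations \cite{BBP,BGN} and its versions for inhomogeneous random graphs \cite{CCH}.

The Barab\'asi--Albert model \cite{BA} does not have independent edges. It grows from a clique on $m_0$ vertices, classically with any $m_0\ge m$, and every later vertex sends $m$ edges to older vertices chosen in proportion to their degrees. A vertex that happens to receive extra edges early therefore keeps its advantage. For fixed $m$, the extreme eigenvalues are governed by the largest degrees \cite{FFF,MV}. The initial graph is known to have a lasting effect in that regime, both on the degree distribution \cite{BM} and on the law of the whole tree when $m=1$ \cite{BMR}.

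The work closest to ours is that of Miller and Rysmakhanov \cite{MR}, who study the dense regime $m=cn$ with $m_0=m+1$. They show that the mean kernel has rank one, locate the leading eigenvalue, and derive the bulk law by comparing the graph with an independent Poisson matrix. Their comparison bounds the remaining eigenvalues by $O_\P(n^{3/4})$, whereas the bulk has width of order $n^{1/2}$. This leaves room for finitely many eigenvalues that behave differently in the two models. We ask whether such eigenvalues exist, and whether the choice $m_0=m+1$ matters.

That choice turns out to be critical. The mean kernel has rank one for every size of the clique, but as soon as $m_0/m$ has a limit larger than $1$, further outliers appear for small $c$. We find all of them, including those in gaps of the bulk.

There are two sources of dependence: degrees are reinforced, and each new vertex sends exactly $m$ edges. Using the P\'olya urn representation of Berger, Borgs, Chayes and Saberi \cite{BBCS}, we show that each source contributes a random diagonal matrix multiplied by a Volterra operator, with norm comparable to the width of the bulk. Perturbations of this kind were studied by Hisakado \cite{His}, who found a cascade of outliers in a correlated Wigner matrix; see also \cite{BJRG} for the effect of weak correlations on a non-Hermitian outlier. In the B--A graph the two infinite-rank contributions cancel up to finite rank, and the part that matters is a single term carried by the clique. We then identify outliers with atoms of spectral measures, as Noiry \cite{Noi} does for spiked models. Our inputs from random matrix theory are the quadratic vector equation (QVE) of \cite{AEK} and the results of \cite{EKS}, which we apply only to independent entries.

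\subsection{Model and notation}

Fix $\theta>0$ and $0<c<\min\{1,1/\theta\}$. Throughout, $m$ and $m_0$ are integers depending on $n$, with $m/n\to c$ and $m_0/m\to\theta$ as $n\to\infty$. Constants may depend on $c$ and $\theta$. The model of \cite{MR} has $\theta=1$.

\medskip\noindent\textbf{Initialization:} The vertices $1,\dots,m_0$ form a simple clique.

\medskip\noindent\textbf{Preferential attachment:} Let $d_j(t)$ be the degree of $j$ once vertex $t$ has been added. For $m_0<k\le n$, vertex $k$ chooses $m$ endpoints independently given the past, picking $j<k$ with probability $d_j(k-1)/D_{k-1}$. Repeated choices give multiple edges.

\medskip\noindent\textbf{Total degree:} The normalization is $D_t=m_0(m_0-1)+2m(t-m_0)$, which is of order $m^2$ for all $m_0\le t\le n$.

\medskip\noindent\textbf{Matrices:} Let $M$ be the adjacency matrix, with eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_n(M)$, and set
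\[
\cM\ :=\ \frac{M}{\sqrt m},\qquad Y\ :=\ \frac{M-\E[M]}{\sqrt m}.
\]
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$ for the Frobenius (Hilbert--Schmidt) norm. Matrix error terms are measured in operator norm. ``With high probability'' means with probability tending to one.

\medskip\noindent\textbf{The bulk measure:} We measure time in units of $m$. Let $T:=1/c$, $A:=[0,\theta]$, $B:=(\theta,T]$, and
\[
r(x):=\sqrt{\theta^2+2(x-\theta)}\quad(x\in B),\qquad \rho:=r(T),\qquad
\phi(x):=\begin{cases}1,&x\in A,\\ 1/r(x),&x\in B.\end{cases}
\]
Let $S$ be the integral operator on $[0,T]$ whose kernel $\sigma^2(x,y)$ is $0$ on $A\times A$ and $\phi(x)\phi(y)$ elsewhere. By \cite[Theorem 2.1]{AEK}, for $z$ in the upper half-plane $\HH$ the QVE
\begin{equation}\label{eq:QVE}
\frac1{g(x;z)}\ =\ z-\int_0^T\sigma^2(x,y)\,g(y;z)\,dy
\end{equation}
has a unique bounded solution with $\Im g<0$. Moreover, $g(x;z)=\int(z-t)^{-1}d\mu_x(t)$ for symmetric probability measures $\mu_x$ supported in $\{t:t^2\le4\norm{S\one}_\infty\}$. (Our sign convention is opposite to that of \cite{AEK,MR}.) Define
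\[
\mu\ :=\ c\int_0^T\mu_x\,dx,\qquad E\ :=\ \max\supp\mu .
\]
For $\theta=1$, this is the limiting measure of \cite{MR}.

\subsection{Main results}

Suppose $\theta>1$. The left side of
\begin{equation}\label{eq:w}
(w-1)\log\frac{\rho-w}{\theta-w}\ =\ \theta
\end{equation}
increases from $0$ to $\infty$ on $(1,\theta)$, so there is a unique root $w_*$ in that interval. Set $\Lambda_*:=\theta/(w_*-1)$ and $I_*:=\rho-\theta+w_*\Lambda_*$, and let $\lambda_\rin<\lambda_\rout$ be the two positive roots of
\begin{equation}\label{eq:lambda}
\left(w_*\lambda^2-I_*\right)\left(\lambda^2-I_*\right)\ =\ \theta\lambda^2 .
\end{equation}

\begin{theorem}[Outlier eigenvalues]\label{thm:main}
For every $\theta>1$ there are thresholds $0<c_\rout(\theta)<c_\rin(\theta)<1/\theta$ for which the following holds. Given $\theta>0$ and $0<c<\min\{1,1/\theta\}$, let
\[
\cO\ :=\ \begin{cases}
\emptyset,&\theta\le1,\ \text{ or }\ \theta>1\text{ and }c\ge c_\rin(\theta),\\
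\{\pm\lambda_\rin\},&\theta>1\text{ and }c_\rout(\theta)\le c<c_\rin(\theta),\\
\{\pm\lambda_\rin,\pm\lambda_\rout\},&\theta>1\text{ and }c<c_\rout(\theta).
\end{cases}
\]
The empirical spectral distribution of $\cM$ converges weakly in probability to $\mu$, and $\lambda_1(M)/m\to\theta+\log(\rho/\theta)$ in probability. For every sufficiently small $\varepsilon>0$, with high probability:
\begin{itemize}
\item[(i)] for each $\lambda\in\cO$, exactly one eigenvalue of $\cM$ lies within $\varepsilon$ of $\lambda$;
\item[(ii)] all other eigenvalues of $\cM$, except the largest, lie within $\varepsilon$ of $\supp\mu$.
\end{itemize}
When they belong to $\cO$, the points $\pm\lambda_\rin$ lie in bounded gaps of $\supp\mu$, and $\lambda_\rout>E$.
\end{theorem}

In particular, $\lambda_2(M)/\sqrt m$ and $-\lambda_n(M)/\sqrt m$ converge in probability to $\lambda_\rout$ if $\theta>1$ and $c<c_\rout(\theta)$, and to $E$ otherwise. Each threshold comes from the unique root of an elementary equation; see Section \ref{sec:thresholds}. As an illustration, these equations give $c_\rin(2)\approx0.011$ and $c_\rout(2)\approx0.00065$. Both thresholds vanish to infinite order at the clique size used in \cite{MR}.

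\begin{theorem}[Thresholds near the critical clique size]\label{thm:asym}
As $\theta\downarrow1$,
\[
c_\rin(\theta)\ \sim\ 2\exp\left(-1-\frac1{\theta-1}\right),\qquad
c_\rout(\theta)\ \sim\ \frac{2}{(\theta-1)^4}\exp\left(-4-\frac2{\theta-1}\right).
\]
\end{theorem}

The last two results tie these outliers to the dependence between edges.

\begin{theorem}[Independent edges]\label{thm:indep}
Let $M^\circ$ be the adjacency matrix of the multigraph with the same initial clique in which all other edge multiplicities are independent Poisson variables with means $\E[M_{kj}]$. For every sufficiently small $\varepsilon>0$, with high probability $M^\circ/\sqrt m$ has no eigenvalue within $\varepsilon$ of $\cO$, and all its eigenvalues except the largest lie in $[-E-\varepsilon,E+\varepsilon]$.
\end{theorem}

\begin{theorem}[Outlier eigenvectors]\label{thm:vec}
Let $\lambda\in\cO$, and let $\mathbf x$ be the unit eigenvector of $\cM$ whose eigenvalue tends to $\lambda$, signed so that $\sum_{j\le m_0}\mathbf x_j\ge0$. Let $\bar d$ be the average of $d_1(n),\dots,d_{m_0}(n)$, and define
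\[
f_*(x)\ :=\ \frac1\theta\quad(x\in A),\qquad f_*(x)\ :=\ -\frac1{\Lambda_*\,(r(x)-w_*)}\quad(x\in B).
\]
There is a constant $\omega>0$, given in \eqref{eq:residue}, such that for each $t\in[0,T]$, in probability,
\[
\frac1{\sqrt m}\sum_{j\le tm}\mathbf x_j\ \to\ \omega\int_0^tf_*(x)\,dx,
\qquad
\sum_{j\le m_0}\frac{d_j(n)-\bar d}{m}\,\mathbf x_j\ \to\ -\frac{\omega\rho\lambda}{\lambda^2-I_*}\ \ne\ 0 .
\]
\end{theorem}

The vector $((d_j(n)-\bar d)/m)_{j\le m_0}$ has norm $O_\P(1)$ by Lemma \ref{lem:conc}. The second limit thus says that $\mathbf x$ has a nonvanishing correlation with the degree fluctuations of the clique vertices.

\section{The expected adjacency matrix and its kernel}

We first carry the computation of \cite{MR} over to a general clique. Vertex $j$ appears at time $t_j:=\max\{j,m_0\}$ with degree $d_j^0$, equal to $m_0-1$ if $j\le m_0$ and to $m$ otherwise. Define
\[
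P_{kj}\ :=\ \frac{\E[d_j(k-1)]}{D_{k-1}}\ =\ \frac{\E[M_{kj}]}m\quad\text{for }k>t_j,
\]
and $P_{kj}:=0$ otherwise. For $k>m_0$, the row $P_k$ is a probability vector. Let $v_j:=1$ for $j\le m_0$ and $v_j:=m/\sqrt{D_j}$ for $j>m_0$.

\begin{lemma}[Rank-one mean]\label{lem:mean}
Uniformly in $t\ge t_j$ and $k>t_j$,
\[
\E[d_j(t)]\ =\ v_j\sqrt{D_t}\,\left(1+O(1/m)\right),\qquad P_{kj}\ =\ \frac{v_kv_j}m\left(1+O(1/m)\right).
\]
Consequently, $\norm{\E[M]-vv^\top}=O(1)$.
\end{lemma}

\begin{proof}
For $k>t_j$ we have $\E[d_j(k)]=(1+m/D_{k-1})\E[d_j(k-1)]$, and $(1+m/D_{k-1})^2=D_k/D_{k-1}+O(m^{-2})$. The product telescopes, and $d_j^0/\sqrt{D_{t_j}}=v_j(1+O(1/m))$. This gives both estimates. Hence $\E[M]-vv^\top$ has off-diagonal entries $O(1/m)$ and diagonal entries $O(1)$.
\end{proof}

We embed $\C^n$ isometrically in $L^2[0,T]$ by identifying the basis vector $e_j$ with $(n/T)^{1/2}\one_{((j-1)T/n,\,jT/n]}$. Matrices, including resolvents, are extended by zero on the orthogonal complement. The pairing $\ip fh:=\int fh$ is bilinear. Let $K$ be the Volterra operator with kernel $\sigma^2(x,y)\one_{y<x}$. By Lemma \ref{lem:mean} and bounded convergence,
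\begin{equation}\label{eq:kernel}
u:=\frac v{\sqrt m}\ \to\ \phi,\qquad a:=\frac1{\sqrt m}\sum_{j\le m_0}e_j\ \to\ \one_A\quad\text{in }L^2,\qquad \norm{P-K}_F\ \to\ 0,
\end{equation}
and
\begin{equation}\label{eq:spike}
\cM\ =\ Y+\sqrt m\,uu^\top+o(1).
\end{equation}

\section{Poissonization in operator norm}

Let $H:=(M^\circ-\E[M])/\sqrt m$, with $M^\circ$ as in Theorem \ref{thm:indep}. This is the comparison matrix of \cite{MR}. The aim of this section is to couple $Y$ and $H$ so that their difference is known up to $o_\P(1)$.

\begin{prop}[Decomposition]\label{prop:decomp}
There is a coupling of $Y$, $H$, a symmetric matrix $X$, and diagonal matrices $\Xi=\diag(\xi_j)$ and $\Gamma$, such that
\begin{align}
Y&\ =\ X+P\Xi+\Xi P^\top+o_\P(1),\label{eq:Y}\\
H&\ =\ X+P^\top\Gamma+\Gamma P+o_\P(1).\label{eq:H}
\end{align}
Each of $\Xi$ and $\Gamma$ is independent of $X$ and has independent centered entries whose moments of every order are bounded uniformly in $n$. Moreover, $\Var(\Gamma_{jj})=1$ and $\Var(\xi_j)=m/d_j^0$.
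\end{prop}

We use the following inequality, also in dimension one.

\begin{prop}[Freedman's inequality; Tropp {\cite[Corollary 1.3]{Tro}}]\label{prop:freedman}
Consider an $n\times n$ matrix martingale that starts at $0$ and has increments $Z_i$ with $\norm{Z_i}\le R$. Its predictable variations are the partial sums of $\E_{i-1}[Z_iZ_i^\top]$ and of $\E_{i-1}[Z_i^\top Z_i]$. The probability that at some time the martingale has norm at least $t$ while both variations have norm at most $s^2$ is at most $2n\exp\left(-\frac{t^2/2}{s^2+Rt/3}\right)$.
\end{prop}

\subsection{Updating degrees after every edge}

A \emph{slot} is a pair $(k,s)$ with $m_0<k\le n$ and $1\le s\le m$. We order slots lexicographically. Let $U_{ks}$ be the $s$-th endpoint chosen by vertex $k$, and let $p_{ks}$ be its conditional law given the past. Then, with $L:=\sum_{k,s}e_ke_{U_{ks}}^\top$,
\[
\sqrt m\,Y\ =\ (L-mP)+(L-mP)^\top .
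\]

\begin{lemma}\label{lem:couple}
Let $(V_{ks},V'_{ks})$ be an adapted sequence such that, given the past, $(V_{ks},V'_{ks})$ is a maximal coupling of probability vectors $q_{ks}$ and $q'_{ks}$ on $\{1,\dots,n\}$. If $\max_{k,s}\norm{q_{ks}-q'_{ks}}_\infty\le m^{-5/4}$ with high probability, then
\[
\sum_{k,s}e_k\left(e_{V_{ks}}-e_{V'_{ks}}-q_{ks}+q'_{ks}\right)^\top\ =\ o_\P(\sqrt m).
\]
\end{lemma}

\begin{proof}
The summands are bounded martingale increments $e_k\zeta^\top$. Conditionally on the past,
\[
\E[\zeta\zeta^\top]\ \preceq\ 2\,\E\left[(e_Ve_V^\top+e_{V'}e_{V'}^\top)\one_{V\ne V'}\right]\ =\ 2\diag|q-q'| .
\]
With high probability, both predictable variations therefore have norm at most $2nm\cdot m^{-5/4}=O(m^{3/4})$. Apply Proposition \ref{prop:freedman} with $t=m^{2/5}$.
\end{proof}

In the \emph{sequential model}, whose quantities carry a prime, degrees are updated after every edge:
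\[
p'_{ks}(j)\ =\ \frac{d'_j(k-1)+\#\{i<s:U'_{ki}=j\}}{D_{k-1}+s-1},\qquad j<k.
\]

\begin{lemma}[Concentration of degrees]\label{lem:conc}
With high probability, the ratios $p_{ks}(j)/P_{kj}$, $p'_{ks}(j)/P_{kj}$ and $d'_j(n)/\E[d_j(n)]$ are within $m^{-1/3}$ of $1$ for all $j$, $s$ and $k>t_j$. Also, $\Var(d_j(n))=O(m)$.
\end{lemma}

\begin{proof}
Fix $j$. Consider two martingales indexed by the slots with $k>t_j$, which start at $1$ and have increments
\[
\frac{\one_{U_{ks}=j}-p_{ks}(j)}{\E[d_j(k)]}\qquad\text{and}\qquad\frac{\one_{U'_{ks}=j}-p'_{ks}(j)}{(D_{k-1}+s)P_{kj}} .
\]
Just before slot $(k,1)$, the first equals $d_j(k-1)/\E[d_j(k-1)]=p_{ks}(j)/P_{kj}$. Just before slot $(k,s)$, the second equals $p'_{ks}(j)/P_{kj}$; here we use $D_kP_{k+1,j}=(D_{k-1}+m)P_{kj}$. Their final values are $d_j(n)/\E[d_j(n)]$ and $d'_j(n)/\E[d_j(n)]$.

The increments are $O(1/m)$. Until a martingale first moves $m^{-1/3}$ away from $1$, each increment has conditional variance $O(m^{-3})$, so the predictable variation is $O(1/m)$. By Proposition \ref{prop:freedman}, such a move has probability at most $2\exp(-m^{1/3}/C)$, and we take a union bound over $j$. Finally, $\E[p_{ks}(j)]=P_{kj}$, so the first martingale has variance $O(1/m)$.
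\end{proof}

\begin{lemma}\label{lem:seq}
The two models can be coupled so that $L-L'=o_\P(\sqrt m)$.
\end{lemma}

\begin{proof}
Couple $U_{ks}$ and $U'_{ks}$ maximally at each slot. The difference of the degree vectors at time $k-1$ is the sum of the first $k-1$ rows of $L-L'$. Therefore
\[
L-L'\ =\ \mathcal N+\mathcal V(L-L')+\mathcal E,\qquad \mathcal V_{kl}:=\frac m{D_{k-1}}\one_{m_0<l<k},
\]
where $\mathcal N$ is the martingale of Lemma \ref{lem:couple} and row $k$ of $\mathcal E$ is $\sum_s(p'_{k1}-p'_{ks})$. Lemmas \ref{lem:couple} and \ref{lem:conc} give $\mathcal N=o_\P(\sqrt m)$. Each row of $\mathcal E$ has $\ell^1$ norm at most $2m^2/D_{k-1}=O(1)$, and with high probability all entries of $\mathcal E$ are $O(m^{-1/3})$. So $\norm{\mathcal E}_F^2=O_\P(m^{2/3})$.

The matrix $\mathcal V$ is strictly lower triangular with entries in $[0,C/n]$. Hence the entries of $\mathcal V^i$ are at most $C^i/(n\,(i-1)!)$, and $\norm{(1-\mathcal V)^{-1}}\le1+Ce^C$. The lemma follows.
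\end{proof}

\subsection{P\'olya weights}\label{sec:polya}

The sequential model is a mixture of models with independent endpoints. This is \cite[Theorem 2.1]{BBCS} for a different initial graph, so we include the short argument.

Take independent variables $\gamma_j\sim\mathrm{Gamma}(d_j^0)$ for $j\le n$ and $\gamma'_j\sim\mathrm{Gamma}(D_j-m)$ for $m_0<j\le n$. Set $G_j:=\gamma_1+\dots+\gamma_{m_0}$ for $j\le m_0$, and $G_j:=\gamma_j+\gamma'_j$ for $j>m_0$. Then $\psi_j:=\gamma_j/G_j$ is a Beta variable independent of $G_j\sim\mathrm{Gamma}(D_{t_j})$. Define
\[
Q_{kj}\ :=\ \psi_j\prod_{t_j<i<k}(1-\psi_i)\quad\text{for }k>t_j,
\]
and $Q_{kj}:=0$ otherwise. Given the Gamma variables, draw each $U'_{ks}$ independently from the row $Q_k$.

We claim that, given the choices before slot $(k,s)$, the vector $Q_k$ is Dirichlet with parameters equal to the current degrees of $1,\dots,k-1$. This holds at the first slot. Observing a sample adds one to the corresponding parameter. After $m$ samples the parameters sum to $D_k-m$, so $Q_{k+1}=((1-\psi_k)Q_k,\psi_k)$ is Dirichlet with one new parameter equal to $m$. The claim follows by induction. Taking conditional means shows that $U'$ has the law of the sequential model.

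\begin{proof}[Proof of Proposition \ref{prop:decomp}]
Let $\xi_j:=\sqrt m\,(\gamma_j/d_j^0-1)$. These variables have the stated moments. Since $\E[\psi_j]=d_j^0/D_{t_j}$, we have $\E[Q]=P$. Thus, for $k>t_j$,
\[
\frac{Q_{kj}}{P_{kj}}\ =\ \frac{\psi_j}{\E[\psi_j]}\,\eta_{kj},\qquad
\eta_{kj}:=\prod_{t_j<i<k}\frac{1-\psi_i}{1-\E[\psi_i]},\qquad
1+\frac{\xi_j}{\sqrt m}\ =\ \frac{\psi_j}{\E[\psi_j]}\cdot\frac{G_j}{D_{t_j}} .
\]
We have $\Var(\psi_i)=O(m^{-3})$. So $\eta_{kj}$ and $G_j/D_{t_j}$ both have mean $1$ and variance $O(m^{-2})$, and both are independent of $\psi_j$. It follows that
\begin{equation}\label{eq:L2}
\E\left|\frac{\psi_j}{\E[\psi_j]}-1-\frac{\xi_j}{\sqrt m}\right|^2+\E\left|\frac{Q_{kj}}{P_{kj}}-1-\frac{\xi_j}{\sqrt m}\right|^2\ =\ O(m^{-2}).
\end{equation}
Summing over the entries gives $\E\norm{\sqrt m(Q-P)-P\Xi}_F^2=O(1/m)$.

By Chernoff's bound, with high probability all $\gamma_j/d_j^0$ and $G_j/D_{t_j}$ are within $m^{-1/3}$ of $1$. Each $\eta_{kj}$ is a ratio of two values of the martingale $k\mapsto\eta_{k1}$, so Doob's inequality gives $\max|\eta_{kj}-1|=O_\P(1/m)$. Hence $\max|Q_{kj}-P_{kj}|=O(m^{-4/3})$ with high probability.

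Given the Gamma variables, couple each $U'_{ks}$ maximally with a sample $U''_{ks}$ from $P_k$, independently over the slots. The $U''_{ks}$ are then independent of each other and of $\Xi$. We join this construction to that of Lemma \ref{lem:seq} by making the two conditionally independent given $U'$. Form $L''$ from $U''$, and set
\[
\sqrt m\,X\ :=\ (L''-mP)+(L''-mP)^\top .
\]
Lemma \ref{lem:couple} gives $(L'-mQ)-(L''-mP)=o_\P(\sqrt m)$. Together with Lemma \ref{lem:seq}, this yields $L-mP=(L''-mP)+\sqrt m\,P\Xi+o_\P(\sqrt m)$, which proves \eqref{eq:Y}.

For \eqref{eq:H}, extend each $(U''_{ks})_s$ to an infinite i.i.d.\ sequence, and take $N_k\sim\mathrm{Poisson}(m)$ independent of each other and of everything else. The matrix $L^\circ:=\sum_{k>m_0}\sum_{s\le N_k}e_ke_{U''_{ks}}^\top$ has independent Poisson entries with means $mP_{kj}$, and we use it to define $M^\circ$. Put $\Gamma_{kk}:=(N_k-m)/\sqrt m$. Given $(N_k)$, the matrix $L^\circ-L''-\sqrt m\,\Gamma P$ is a sum of independent centered terms $\pm e_k(e_{U''_{ks}}-P_k)^\top$, with $|N_k-m|$ terms in row $k$. With high probability $\max_k|N_k-m|\le m^{3/4}$, and then both variations are $O(m^{3/4})$. By Proposition \ref{prop:freedman}, the sum is $o_\P(\sqrt m)$.
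\end{proof}

By Chebyshev's inequality, $\sum_j(\xi_j^4+\Gamma_{jj}^4)\le Cn$ with high probability. On this event, if $F:\C^n\to L^2$ satisfies $\max_j\norm{Fe_j}^2=O(1/n)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:compact}
\norm{F\Xi}_F^2+\norm{F\Gamma}_F^2\ =\ \sum_j(\xi_j^2+\Gamma_{jj}^2)\norm{Fe_j}^2\ =\ O\left(\norm F_F\right).
\end{equation}
In particular, $P\Xi$ and $P^\top\Gamma$ have bounded Frobenius norms.

\section{Bulk law}

\subsection{Reduction of the QVE}

Since $dx=r\,dr$ on $B$, equation \eqref{eq:QVE} says that
\begin{equation}\label{eq:g}
g\ =\ g_A:=\frac1{z-\ell}\quad\text{on }A,\qquad g\ =\ \frac{r}{zr-\kappa}\quad\text{on }B,
\end{equation}
where $\ell:=\int_B\phi g$ and $\kappa:=\int_0^T\phi g$ satisfy
\begin{equation}\label{eq:system}
\ell-\int_\theta^\rho\frac{r\,dr}{zr-\kappa}\ =\ 0,\qquad \kappa-\ell-\frac\theta{z-\ell}\ =\ 0 .
\end{equation}
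Conversely, for $z\in\HH$, any solution of \eqref{eq:system} with $\Im\ell\le0$ and $\Im\kappa\le0$ gives the solution of \eqref{eq:QVE} through \eqref{eq:g}. This is the two-scalar reduction of \cite{MR}.

We also need a discrete version. Let $s_{jk}:=v_jv_k/m$ if $\max\{j,k\}>m_0$, and $s_{jk}:=0$ otherwise. Let $g^{(n)}$ be the solution of $1/g^{(n)}_j=z-\sum_ks_{jk}g^{(n)}_k$ with negative imaginary part, and let $\mu^{(n)}$ be the measure with transform $n^{-1}\sum_jg^{(n)}_j$. By \cite[Theorem 2.1]{AEK}, the supports of the $\mu^{(n)}$ are uniformly bounded. The same reduction applies, with $\theta$ replaced by $m_0/m$ in the second equation and the integral replaced by $m^{-1}\sum_{j>m_0}v_j/(z-\kappa v_j)$ in the first. For fixed $z\in\HH$, the discrete solutions $(\ell_n,\kappa_n)$ are bounded and their limit points solve \eqref{eq:system}. By uniqueness, $(\ell_n,\kappa_n)\to(\ell,\kappa)$.

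\subsection{The complement of the support}

For almost every $x$, the measure $\mu_x$ is carried by $\supp\mu$. Hence $g$, $\ell$ and $\kappa$ extend holomorphically to $\Omega:=\C\setminus\supp\mu$, with $|g|\le1/\operatorname{dist}(z,\supp\mu)$ almost everywhere. It follows that the denominators in \eqref{eq:g} do not vanish for $z\in\Omega$ and $r\in[\theta,\rho]$, and that \eqref{eq:g} and \eqref{eq:system} hold on $\Omega$. In particular, $g$ never vanishes. This forces $0\in\supp\mu$, since otherwise symmetry would give $g(x;0)=0$.

Call a real solution $(\ell,\kappa)$ of \eqref{eq:system} at $z=\lambda\in\R$ \emph{stable} if $\ell\ne\lambda$, if $\kappa\ne\lambda r$ for all $r\in[\theta,\rho]$, and if
\begin{equation}\label{eq:stable}
\Psi\ :=\ b\left(1+\frac\theta{(\lambda-\ell)^2}\right)\ <\ 1,\qquad\text{where}\quad b:=\int_\theta^\rho\frac{r\,dr}{(\lambda r-\kappa)^2}.
\end{equation}

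\begin{lemma}\label{lem:support}
Let $\lambda\in\R$.
\begin{itemize}
\item[(a)] We have $\lambda\notin\supp\mu$ if and only if there is a stable solution at $\lambda$. In that case the stable solution is $(\ell(\lambda),\kappa(\lambda))$, and some fixed neighborhood of $\lambda$ misses $\supp\mu^{(n)}$ for all large $n$.
\item[(b)] If $\lambda>0$, $\lambda\notin\supp\mu$ and $g(\cdot\,;\lambda)>0$, then $\lambda>E$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose $\lambda\notin\supp\mu$. The functions $\ell$ and $\kappa$ are transforms of positive measures, so $\ell'(\lambda)<0$ and $\kappa'(\lambda)<0$. Differentiating \eqref{eq:system} gives $-\ell'>b\,(-\kappa')$ and $-\kappa'>(1+\theta g_A^2)(-\ell')$. Hence $\Psi<1$.

Conversely, at a stable solution the Jacobian of \eqref{eq:system} in $(\ell,\kappa)$ is
\[
\begin{pmatrix}1&-b\\-1-\theta(\lambda-\ell)^{-2}&1\end{pmatrix}.
\]
Its determinant is $1-\Psi>0$, and its inverse has positive entries. Both left sides in \eqref{eq:system} have positive derivative in $z$. The implicit function theorem therefore gives a holomorphic solution on a disc around $\lambda$ that is real on the real axis and has $\Re\ell'<0$ and $\Re\kappa'<0$. Its imaginary parts are negative in the upper half of the disc, so there it agrees with the solution of the QVE. Thus $g$ extends across an interval around $\lambda$ with real values, and $\lambda\notin\supp\mu$.

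The discrete system converges to \eqref{eq:system} uniformly on a complex neighborhood of $(\lambda,\ell,\kappa)$, and hence so do its derivatives. The contraction argument behind the implicit function theorem then gives discrete solutions on one fixed disc for all large $n$. They are real on the real axis and converge uniformly. The same reasoning now applies to $\mu^{(n)}$ on a smaller fixed disc.

(b) Let $a_k(x):=\int t^{2k}d\mu_x(t)$. Expanding $zg=1+g\,Sg$ at infinity gives $a_0=1$ and $a_{k+1}=\sum_{i+j=k}a_i\,Sa_j$. The sums $g_N:=\sum_{k<N}a_k\lambda^{-2k-1}$ thus satisfy $g_0=0$ and $\lambda g_{N+1}\le1+g_N\,Sg_N$. By induction, $g_N\le g(\cdot\,;\lambda)$. So $a_k\le C\lambda^{2k}$ for all $k$, which gives $E\le\lambda$. Equality is excluded because $\lambda\notin\supp\mu$.
\end{proof}

\subsection{The independent matrix}

For a symmetric matrix $Z$, write $R_Z(z):=(z-Z)^{-1}$. We need the following special case of \cite{EKS}. No lower bound on the variances is assumed there for these statements.

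\begin{prop}[Erd\H os, Kr\"uger and Schr\"oder {\cite[Theorem 2.1, Corollary 2.3]{EKS}}]\label{prop:EKS}
Let $Z$ be a real symmetric $n\times n$ matrix whose entries are centered, independent up to symmetry, and have variances $s_{jk}$. Assume $\E|\sqrt nZ_{jk}|^q\le C_q$ for every $q$. Fix $z\in\HH$ and $\varepsilon,D>0$, and let $f,h$ be deterministic unit vectors. With probability $1-O(n^{-D})$, uniformly in $f$ and $h$,
\[
\left|f^\top\left(R_Z(z)-\diag g^{(n)}(z)\right)h\right|\ \le\ \varepsilon,
\]
and every eigenvalue of $Z$ is within $\varepsilon$ of $\supp\mu^{(n)}$.
\end{prop}

\begin{prop}\label{prop:H}
The following hold in probability, for fixed $z\in\HH$ and $f,h\in L^2$.
\begin{itemize}
\item[(a)] The largest distance from an eigenvalue of $H$ to $\supp\mu$ tends to $0$.
\item[(b)] $\ip f{R_H(z)h}\to\ip f{gh}$.
\item[(c)] The step function with values $R_X(z)_{jj}$ converges to $g(\cdot\,;z)$ in $L^2$.
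\item[(d)] The empirical spectral distributions of $H$, $Y$ and $\cM$ converge weakly to $\mu$.
\end{itemize}
\end{prop}

\begin{proof}
For $k>t_j$, multiply $H_{kj}$ and $H_{jk}$ by $(s_{kj}/P_{kj})^{1/2}=1+O(1/m)$. Then add diagonal entries $\pm\sqrt{s_{jj}}$ with independent fair signs. The resulting matrix satisfies the hypotheses of Proposition \ref{prop:EKS} and differs from $H$ by $o_\P(1)$. Now (a) follows from Lemma \ref{lem:support}(a) and compactness, and (b) follows from $(\ell_n,\kappa_n)\to(\ell,\kappa)$. A union bound over $j$ gives (c) with $H$ in place of $X$.

By Proposition \ref{prop:decomp} and \eqref{eq:compact}, each of $X-H$ and $Y-H$ is a matrix of bounded Frobenius norm plus $o_\P(1)$. The resolvent identity gives $n^{-1}\norm{R_X-R_H}_F^2\to0$, and likewise for $Y$. This proves (c), and (d) for $H$ and $Y$. The claim for $\cM$ follows from \eqref{eq:spike} and interlacing.
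\end{proof}

\section{The limiting resolvent}

\subsection{Random diagonal perturbations}

\begin{lemma}\label{lem:dress}
Let $X$ be real symmetric, and let $\Xi=\diag(\xi_j)$ be independent of $X$, with independent centered entries and bounded fourth moments. Let $F$ and $F'$ be deterministic real matrices with entries $O(1/n)$. For fixed $z\in\HH$, put
\[
R:=R_X(z),\qquad \widehat R:=R_{X+F\Xi+\Xi F^\top}(z),\qquad \mathsf D:=\diag\left(\E[\xi_j^2]R_{jj}\right).
\]
Then, for deterministic vectors $f,h$ of bounded norm,
\begin{align}
\|F'\Xi\widehat Rh-F'\mathsf DF^\top\widehat Rh\|&\ =\ o_\P(1),\label{eq:dress1}\\
f^\top\big(\widehat R-R-RF\mathsf DF^\top\widehat R\big)h&\ =\ o_\P(1).\label{eq:dress2}
\end{align}
\end{lemma}

\begin{proof}
Condition on $X$. The resolvent identity $\widehat R=R+RF\Xi\widehat R+R\Xi F^\top\widehat R$ gives
\[
F'\Xi\widehat Rh\ =\ F'\Xi Rh+(F'\Xi RF)\,\Xi\widehat Rh+(F'\Xi R\Xi F^\top)\widehat Rh .
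\]
For a fixed vector $y$, we have $\E\norm{F'\Xi y}^2=\sum_j\E[\xi_j^2]|y_j|^2\norm{F'e_j}^2=O(\norm y^2/n)$. Applying this to $Rh$ and to the columns of $RF$ shows that $\norm{F'\Xi Rh}$ and $\norm{F'\Xi RF}_F$ are $O_\P(n^{-1/2})$. Since $\norm\Xi=O_\P(n^{1/4})$, the first two terms are $o_\P(1)$.

The $(k,l)$ entry of $F'\Xi R\Xi F^\top$ is $\sum_{i,j}F'_{ki}R_{ij}F_{lj}\xi_i\xi_j$. Its mean is $(F'\mathsf DF^\top)_{kl}$, and its variance is $O(n^{-4}\norm R_F^2)=O(n^{-3})$. Summing over the $n^2$ entries proves \eqref{eq:dress1}.

For \eqref{eq:dress2}, return to the resolvent identity. The term $f^\top R\Xi F^\top\widehat Rh$ is $o_\P(1)$ because $\norm{F\Xi Rf}=O_\P(n^{-1/2})$. To the term $f^\top RF\Xi\widehat Rh$ we apply \eqref{eq:dress1} with $F'=F$.
\end{proof}

\paragraph{Passing to subsequences.} A sequence converges in probability if every subsequence has a further subsequence along which it converges almost surely. We therefore pass to a subsequence along which, almost surely, the errors in Proposition \ref{prop:decomp} tend to zero, the event behind \eqref{eq:compact} eventually holds, and the limits in Proposition \ref{prop:H} and Lemma \ref{lem:dress} hold. The lemma is used for the pairs $(P,\Xi)$ and $(P^\top,\Gamma)$, with $F'=aa^\top$. We ask this for $z$ in a countable dense set $\mathcal Z\subset\HH$ and for $f,h$ in a countable dense subset of $L^2$. By boundedness, it then holds for all $f$ and $h$. Unless a probability is mentioned, we argue from now on with one such outcome fixed. In particular, $\norm Y=O(1)$.

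\subsection{Cancellation of the Volterra terms}

Let $\phi_B:=\phi\one_B$. For $z\in\Omega$, define
\begin{equation}\label{eq:Delta}
\alpha:=\theta g_A,\qquad\beta:=\int_B\phi^2g=\int_\theta^\rho\frac{dr}{zr-\kappa},\qquad \Delta:=\frac1\alpha+\frac1\beta-g_A,\qquad f_z:=g\left(\frac{\one_A}\alpha-\frac{\phi_B}\beta\right).
\end{equation}
The functions $\alpha$, $\beta$ and $g_A$ are transforms of positive measures. None of them vanishes on $\Omega$; for $\beta$ at a real point, this is because $zr-\kappa$ has constant sign. Hence $\Delta$ is holomorphic on $\Omega$, with $\Im\Delta>0$ on $\HH$ and $\Delta'>0$ on $\Omega\cap\R$.

\begin{prop}[Limiting resolvent]\label{prop:res}
For $h\in L^2$ and $z\in\mathcal Z$ with $\Im z$ sufficiently large,
\begin{align}
\ip h{R_\cM(z)h}&\ \to\ \ip h{gh}-\frac{\ip{\one_A}{gh}^2}\alpha-\frac{\ip{\phi_B}{gh}^2}\beta+\frac{\ip{f_z}h^2}{\Delta},\label{eq:res}\\
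\ip{\Xi a}{R_\cM(z)h}&\ \to\ -\frac{g_A\ip{f_z}h}{\Delta}.\label{eq:res2}
\end{align}
\end{prop}

\begin{proof}
Let $\nu$ be $1/\theta$ on $A$ and $1$ on $B$, so that $\nu$ is the limiting variance profile of $\Xi$. By \eqref{eq:kernel} and Proposition \ref{prop:H}(c), the matrices $F\mathsf DF^\top$ in our two applications of Lemma \ref{lem:dress} converge in Frobenius norm to the compact operators
\[
\Sigma_+\ :=\ K\nu gK^\top\qquad\text{and}\qquad\Sigma_-\ :=\ K^\top gK .
\]
Let $(\cR_X,\cR_Y)$ be a limit point of $(R_X,R_Y)$ in the weak operator topology. A compact operator turns weak convergence into norm convergence. So \eqref{eq:dress2}, Proposition \ref{prop:decomp} and Proposition \ref{prop:H}(b) give
\[
g\ =\ \cR_X+\cR_X\Sigma_-g,\qquad \cR_Y\ =\ \cR_X+\cR_X\Sigma_+\cR_Y .
\]
The operators $g^{-1}-z$ and $\Sigma_\pm$ have norm $O(1/\Im z)$. For large $\Im z$, these equations therefore have the unique solution
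\[
\cR_X=(g^{-1}+\Sigma_-)^{-1},\qquad\cR_Y=(g^{-1}-\Sigma)^{-1},\qquad\Sigma:=\Sigma_+-\Sigma_-,
\]
and $\ip\phi{\cR_Y\phi}\ne0$. In particular, $R_Y\to\cR_Y$ weakly.

To compute $\Sigma$, let $\tau(x):=\int_0^x\phi_B^2\,g$, which vanishes on $A$. The two kernels are
\begin{align*}
\Sigma_+(x,y)&\ =\ g_A\,\phi_B(x)\phi_B(y)+\phi(x)\phi(y)\,\tau(\min\{x,y\}),\\
\Sigma_-(x,y)&\ =\ \phi(x)\phi(y)\left(\beta-\tau(\max\{x,y\})\right).
\end{align*}
In the difference, the minimum and the maximum combine, and we are left with a kernel of finite rank:
\begin{equation}\label{eq:Sigma}
\Sigma(x,y)\ =\ g_A\,\phi_B(x)\phi_B(y)+\phi(x)\phi(y)\left(\tau(x)+\tau(y)-\beta\right).
\end{equation}

Next we restore the mean. By \eqref{eq:spike} and the Sherman--Morrison formula,
\begin{equation}\label{eq:SM}
R_\cM h\ =\ R_Yh+\frac{\ip u{R_Yh}}{m^{-1/2}-\ip u{R_Yu}}\,R_Yu+o(1).
\end{equation}
Hence $R_\cM h$ converges weakly to a function $f$ with $\ip\phi f=0$ and $(g^{-1}-\Sigma)f-h\in\C\phi$. Let $p:=\ip{\one_A}f=-\ip{\phi_B}f$. By \eqref{eq:Sigma}, $\Sigma f-g_Ap\,\one_A\in\C\phi$. Therefore
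\[
f\ =\ g\,(h+s\one_A+t\phi_B)\qquad\text{for scalars with}\quad s-t=g_Ap .
\]
Pairing with $\one_A$ and $\phi_B$ gives $s=(p-\ip{\one_A}{gh})/\alpha$ and $t=-(p+\ip{\phi_B}{gh})/\beta$. The condition $s-t=g_Ap$ becomes $p=\ip{f_z}h/\Delta$. Substituting these values into $\ip hf$ proves \eqref{eq:res}.

Finally, \eqref{eq:dress1} with $F'=aa^\top$ and the identity $K\one_A=\theta\phi_B$ give
\[
\ip{\Xi a}{R_Yh}\ \to\ \ip{\one_A}{\nu gK^\top\cR_Yh}\ =\ g_A\ip{\phi_B}{\cR_Yh}
\]
for every $h$. Since $\norm{\Xi a}$ is bounded, \eqref{eq:SM} yields $\ip{\Xi a}{R_\cM h}\to g_A\ip{\phi_B}f=-g_Ap$. This is \eqref{eq:res2}.
\end{proof}

\section{The outlier eigenvalues}

\subsection{Outliers are the zeros of $\Delta$}

Proposition \ref{prop:res} only detects eigenvectors that correlate with a deterministic function. We first show that every outlier eigenvector does so.

\begin{lemma}\label{lem:visible}
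Let $\lambda\in\R\setminus\supp\mu$. Suppose that, along a subsequence, unit vectors $\mathbf y_n\in\R^n$ satisfy $\norm{(\cM-\lambda)\mathbf y_n}\to0$. Then $\mathbf y_n$ does not converge weakly to $0$ in $L^2$.
\end{lemma}

\begin{proof}
Let $\cC:=P\Xi-P^\top\Gamma$, so that $\cM=H+\cC+\cC^\top+\sqrt m\,uu^\top+o(1)$. Given $\delta>0$, choose a finite-rank orthogonal projection $\Pi$ with $\norm{(1-\Pi)K}_F+\norm{(1-\Pi)K^\top}_F\le\delta^2$. By \eqref{eq:kernel} and \eqref{eq:compact}, we have $\norm\cC=O(1)$ and $\limsup\norm{(1-\Pi)\cC}=O(\delta)$. It follows that $(\cC\mathbf y_n)$ is precompact in $L^2$.

Assume that $\mathbf y_n\to0$ weakly. Then $\Pi\mathbf y_n\to0$ in norm, so the same bounds give $\cC^\top\mathbf y_n\to0$. Hence
\[
(\lambda-H)\mathbf y_n\ =\ \cC\mathbf y_n+\sqrt m\,\ip u{\mathbf y_n}\,u+o(1).
\]
The coefficient of $u$ is bounded, because all other terms are. Along a further subsequence, the right side thus converges in norm to some $f\in L^2$. By Proposition \ref{prop:H}(a), $\mathbf y_n=R_H(\lambda)f+o(1)$. Parts (a) and (b) of that proposition and Vitali's theorem show that $R_H(\lambda)f\to g(\cdot\,;\lambda)f$ weakly. Since $g$ never vanishes, $f=0$. But then $\norm{\mathbf y_n}\to0$, a contradiction.
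\end{proof}

Let $\cO_\Delta$ be the set of zeros of $\Delta$ in $\R\setminus\supp\mu$. Proposition \ref{prop:zeros} below, which concerns only the QVE, shows that this set is finite.

\begin{prop}\label{prop:count}
Statements (i) and (ii) of Theorem \ref{thm:main} hold with $\cO_\Delta$ in place of $\cO$. If $\lambda\in\cO_\Delta$ and $\mathbf x$ is the corresponding unit eigenvector, then for every real $h\in L^2$,
\begin{equation}\label{eq:residue}
\ip h{\mathbf x}^2\ \to\ \omega^2\ip{f_\lambda}h^2,\qquad\omega:=\Delta'(\lambda)^{-1/2}.
\end{equation}
\end{prop}

\begin{proof}
For real $h$, consider the spectral measure $\sum_i\ip h{\mathbf x^{(i)}}^2\delta_{\lambda_i(\cM)}$, where $(\mathbf x^{(i)})$ is an orthonormal eigenbasis. Its mass is at most $\norm h^2$, and its transform is $\ip h{R_\cM(z)h}$. By Proposition \ref{prop:res} and the identity theorem, it converges vaguely to a measure $\pi_h$ whose transform is the right side of \eqref{eq:res}. That function is meromorphic on $\Omega$ and real on the real axis. So, outside $\supp\mu$, the measure $\pi_h$ consists of atoms of mass $\ip{f_\lambda}h^2/\Delta'(\lambda)$ at the points $\lambda\in\cO_\Delta$.

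Suppose that, along a subsequence, eigenvalues of $\cM$ converge to some $\lambda\notin\supp\mu$. Any weak limit point $y$ of their unit eigenvectors satisfies $\ip hy^2\le\pi_h(\{\lambda\})$ for all $h$. By Lemma \ref{lem:visible}, $y\ne0$. Taking $h=y$ shows that $\lambda\in\cO_\Delta$, and taking $h\perp f_\lambda$ shows that $y$ is a multiple of $f_\lambda$.

If two eigenvalues, counted with multiplicity, converged to the same $\lambda\in\cO_\Delta$, then along a further subsequence their orthonormal eigenvectors would have proportional weak limits. A fixed unit combination of the two would converge weakly to $0$, contradicting Lemma \ref{lem:visible}. On the other hand, at least one eigenvalue converges to each $\lambda\in\cO_\Delta$, because $\pi_{f_\lambda}(\{\lambda\})>0$.

By \eqref{eq:spike} and interlacing, all eigenvalues except the largest are bounded in absolute value by $\norm Y+o(1)$. This proves (i) and (ii). Since exactly one eigenvalue lies near $\lambda\in\cO_\Delta$, vague convergence gives \eqref{eq:residue}.
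\end{proof}

\subsection{Solving the outlier equation}

For real $w\notin[\theta,\rho]$, define
\begin{equation}\label{eq:integrals}
\begin{gathered}
\Lambda:=\int_\theta^\rho\frac{dr}{r-w},\qquad I:=\int_\theta^\rho\frac{r\,dr}{r-w}=\rho-\theta+w\Lambda,\\
W:=\int_\theta^\rho\frac{r\,dr}{(r-w)^2}=\Lambda+\frac w{\theta-w}-\frac w{\rho-w}.
\end{gathered}
\end{equation}
At $w=w_*$, the first two equal $\Lambda_*$ and $I_*$, and we write $W_*$ for the third. As a polynomial in $\lambda^2$, the left side of \eqref{eq:lambda} minus the right side is positive at $0$ and negative at $I_*$. Hence $0<\lambda_\rin^2<I_*<\lambda_\rout^2$.

\begin{prop}\label{prop:zeros}
If $\theta\le1$, then $\cO_\Delta$ is empty. If $\theta>1$, then $\cO_\Delta$ consists of those $\lambda\in\{\pm\lambda_\rin,\pm\lambda_\rout\}$ for which
\begin{equation}\label{eq:Psi}
\Psi\ =\ W_*\left(\frac1{\lambda^2}+\frac\theta{(\lambda^2-I_*)^2}\right)\ <\ 1 .
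\end{equation}
At these points, $g_A=\lambda/(\lambda^2-I_*)$ and $f_\lambda=f_*$. If $\lambda_\rout\in\cO_\Delta$, then $\lambda_\rout>E$. If $\lambda_\rin\in\cO_\Delta$, then $\lambda_\rin$ lies in a bounded gap of $\supp\mu$.
\end{prop}

\begin{proof}
Let $\lambda\in\R\setminus\supp\mu$. Then $\lambda\ne0$ and $w:=\kappa/\lambda\notin[\theta,\rho]$. We have $\beta=\Lambda/\lambda$ and $\ell=I/\lambda$. The second equation in \eqref{eq:system} gives $1/g_A-\theta g_A=\lambda-\kappa$. Therefore
\[
\Delta(\lambda)\ =\ \lambda\left(\frac1\Lambda-\frac{w-1}\theta\right),
\]
and $\Delta(\lambda)=0$ exactly when $(w-1)\Lambda=\theta$.

Since $c<1$, we have $\rho^2=(\theta-1)^2+2/c-1>1$. If $w>\rho$, then $\Lambda<0<w-1$, so there is no solution. If $w<\theta$, then $\Lambda>0$, so a solution must have $w>1$. Thus $\Delta(\lambda)=0$ if and only if $\theta>1$ and $w=w_*$.

The pair $(\ell,\kappa)=(I_*/\lambda,w_*\lambda)$ solves \eqref{eq:system} exactly when $(\kappa-\ell)(\lambda-\ell)=\theta$, which is \eqref{eq:lambda}. For this pair, \eqref{eq:stable} is \eqref{eq:Psi}. Lemma \ref{lem:support}(a) now gives the description of $\cO_\Delta$, and \eqref{eq:g} gives the formulas for $g_A$ and $f_\lambda$.

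If $\lambda_\rout\in\cO_\Delta$, then $g(\cdot\,;\lambda_\rout)>0$ on both $A$ and $B$, so Lemma \ref{lem:support}(b) applies. If $\lambda_\rin\in\cO_\Delta$, then $g_A(\lambda_\rin)<0$, so part of the support lies to the right of $\lambda_\rin$. The point $0\in\supp\mu$ lies to its left.
\end{proof}

\subsection{The two thresholds}\label{sec:thresholds}

Fix $\theta>1$, and drop the stars from $w_*$, $\Lambda_*$, $I_*$ and $W_*$. We use $\Lambda$ as the parameter in place of $c$. Let $\Lambda_0:=\theta/(\theta-1)$. Equation \eqref{eq:w} is equivalent to
\begin{equation}\label{eq:param}
w=1+\frac\theta\Lambda,\qquad\rho=\theta+(\theta-w)(e^\Lambda-1),\qquad c=\frac2{\rho^2+2\theta-\theta^2},\qquad\Lambda>\Lambda_0 .
\end{equation}
As $\Lambda$ increases from $\Lambda_0$ to $\infty$, $\rho$ increases from $\theta$ to $\infty$, and $c$ decreases from $1/\theta$ to $0$. By \eqref{eq:integrals},
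\begin{equation}\label{eq:JW}
J:=\frac I\Lambda=\theta+(\theta-w)\,\frac{e^\Lambda-1-\Lambda}\Lambda,\qquad
\frac W\Lambda=1+\frac w{\theta-w}\cdot\frac{1-e^{-\Lambda}}\Lambda .
\end{equation}
Substitute $y:=\Lambda/(\lambda^2-I)$. Since $w\lambda^2-I=\theta\lambda^2/\Lambda+\Lambda/y$, equation \eqref{eq:lambda} reads $\lambda^{-2}=\theta y(y-1)/\Lambda^2$. Using $\lambda^2=\Lambda(Jy+1)/y$, we can rewrite \eqref{eq:lambda} and \eqref{eq:Psi} as
\begin{equation}\label{eq:y}
(y-1)(Jy+1)\ =\ \frac\Lambda\theta,\qquad \Psi\ =\ \frac W\Lambda\,\chi,\qquad\chi:=\frac{\theta y(2y-1)}\Lambda .
\end{equation}
The quadratic has roots $y_\rout>1$ and $y_\rin<0$, which correspond to $\lambda_\rout$ and $\lambda_\rin$. They define two positive functions $\Psi_\rout$ and $\Psi_\rin$ of $\Lambda$.

\begin{lemma}\label{lem:mono}
Both $\Psi_\rout$ and $\Psi_\rin$ decrease strictly from $\infty$ to $0$ on $(\Lambda_0,\infty)$. Moreover, $\Psi_\rin<1$ at the point where $\Psi_\rout=1$.
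\end{lemma}

\begin{proof}
By \eqref{eq:JW}, $W/\Lambda$ decreases from $\infty$ to $1$. We show that $\chi$ decreases for either root. Primes denote derivatives in $\Lambda$. The function $q:=(e^\Lambda-1-\Lambda)/\Lambda$ satisfies $q\ge\Lambda/2$ and $\Lambda q'\ge q$. Since $J>\theta>1$,
\[
\Lambda J'\ =\ \frac{\theta q}\Lambda+(\theta-w)\Lambda q'\ \ge\ \frac\theta2+(J-\theta)\ \ge\ \frac J2 .
\]
Differentiating the quadratic in \eqref{eq:y} gives
\[
\frac{\Lambda y'}y\ =\ \frac{y-1}{J(2y-1)+1}\left(J+\frac1y-\Lambda J'\right).
\]
The fraction in front is positive both for $y>1$ and for $y<0$, and so is $(4y-1)/(2y-1)$. Hence
\[
\frac{\Lambda\chi'}\chi\ =\ \frac{4y-1}{2y-1}\cdot\frac{\Lambda y'}y-1\ \le\ \frac{(4y-1)(y-1)(J/2+1/y)}{(2y-1)(J(2y-1)+1)}-1 .
\]
The last denominator is positive, and the denominator minus the numerator equals
\[
J\left(2y^2-\tfrac32y+\tfrac12\right)+4-2y-\frac1y .
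\]
For $y<0$, every term here is positive. For $y>1$, the expression is at least $2y^2-\frac72y+\frac72>0$. So $\chi'<0$.

It follows that $\Psi$ is strictly decreasing, and that $\Psi\to\infty$ as $\Lambda\downarrow\Lambda_0$. As $\Lambda\to\infty$ we have $\Lambda/J\to0$, so both roots stay bounded and $\Psi\to0$.

Suppose $\Psi_\rout=1$. Then for $y=y_\rout$ we have $\chi=\frac{y(2y-1)}{(y-1)(Jy+1)}<1$. This forces $J>2$, because $(y-1)(2y+1)<y(2y-1)$. Hence $y_\rout+y_\rin=1-1/J>1/2$, and
\[
\chi_\rout-\chi_\rin\ =\ \frac\theta\Lambda\,(y_\rout-y_\rin)\left(2(y_\rout+y_\rin)-1\right)\ >\ 0 .\qedhere
\]
\end{proof}

We define $c_\rin(\theta)$ and $c_\rout(\theta)$ to be the values of $c$ in \eqref{eq:param} at which $\Psi_\rin=1$ and $\Psi_\rout=1$, respectively.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:mono}, $0<c_\rout<c_\rin<1/\theta$. By the same lemma and Proposition \ref{prop:zeros}, $\cO_\Delta=\cO$, and the points of $\cO$ are located as claimed. Statements (i) and (ii) are Proposition \ref{prop:count}, and the bulk law is Proposition \ref{prop:H}(d). Finally, \eqref{eq:spike} and $\norm Y=O(1)$ give $\lambda_1(M)/m\to\norm\phi^2=\theta+\log(\rho/\theta)$.
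\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asym}]
Let $\theta\downarrow1$, so that $\Lambda_0=1+1/(\theta-1)\to\infty$, and fix $s>0$. In both cases below, $\Lambda^2/I\to0$. The quadratic in \eqref{eq:y} then gives $y_\rout\to1$, and the product of its roots gives $y_\rin\sim-\Lambda^2/I$.

First take $\Lambda=\Lambda_0+s$. Then $\theta-w\sim s\Lambda_0^{-2}$, so $I\sim\rho\sim s\Lambda_0^{-2}e^{\Lambda_0+s}$ and $W\sim\Lambda_0^2/s$. Hence $\Psi_\rout\to1/s$. By monotonicity, $\rho\sim\Lambda_0^{-2}e^{\Lambda_0+1}$ at the threshold $c_\rout$.

Next choose $\Lambda$ so that $\theta-w=se^{-\Lambda_0/2}$. Then $\Lambda-\Lambda_0\to0$, so $I\sim\rho\sim se^{\Lambda_0/2}$ and $W\sim e^{\Lambda_0/2}/s$. Hence $\Psi_\rin\sim W/I\to s^{-2}$. By monotonicity, $\rho\sim e^{\Lambda_0/2}$ at the threshold $c_\rin$.

Both formulas now follow from $c\sim2/\rho^2$.
\end{proof}

\subsection{Independent edges and outlier eigenvectors}

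\begin{proof}[Proof of Theorem \ref{thm:indep}]
We have $M^\circ/\sqrt m=H+\sqrt m\,uu^\top+o(1)$. The proof of \eqref{eq:res} applies with $\Sigma=0$, and gives the same formula with $\Delta$ replaced by $\Delta^\circ:=1/\alpha+1/\beta$. Lemma \ref{lem:visible} applies with $\cC=0$. As in Proposition \ref{prop:count}, the eigenvalues other than the largest are bounded, and can accumulate outside $\supp\mu$ only at zeros of $\Delta^\circ$. On $\cO$ we have $\Delta^\circ=g_A\ne0$. Outside $[-E,E]$, the functions $\alpha$ and $\beta$ have the same sign, so again $\Delta^\circ\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vec}]
We have $f_\lambda=f_*$, $\ip{\one_A}{f_*}=1$ and $\ip a{\mathbf x}\ge0$. Polarizing \eqref{eq:residue} therefore shows that $\mathbf x\to\omega f_*$ weakly. This gives the first limit.

By Proposition \ref{prop:count}, $R_\cM$ is eventually bounded on each compact subset of the connected set $\Omega\setminus\cO$. By Vitali's theorem, \eqref{eq:res2} holds locally uniformly there. Take $h=\one_A$ and integrate over a small circle around $\lambda$. This gives $\ip{\Xi a}{\mathbf x}\ip{\mathbf x}{\one_A}\to-g_A(\lambda)\omega^2$. Returning to the full sequence, we conclude that
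\begin{equation}\label{eq:luck}
\frac1{\sqrt m}\sum_{j\le m_0}\xi_j\mathbf x_j\ \to\ -\omega g_A(\lambda)\qquad\text{in probability}.
\end{equation}

It remains to replace the $\xi_j$ by degrees. By \eqref{eq:L2} and the Cauchy--Schwarz inequality, the left side of \eqref{eq:luck} equals $\sum_{j\le m_0}(m_0\psi_j-1)\mathbf x_j+o_\P(1)$. Condition on $U$ and $U'$, which determine $\mathbf x$. By Section \ref{sec:polya}, and because $U$ is conditionally independent of the Gamma variables given $U'$, the vector $(\psi_j)_{j\le m_0}$ is then Dirichlet with parameters $(d'_j(n))_{j\le m_0}$. On the event of Lemma \ref{lem:conc}, its covariance matrix has norm $O(m^{-3})$. The last sum thus has conditional variance $O(1/m)$, and it equals
\[
\sum_{j\le m_0}\frac{d'_j(n)-\bar d'}{\bar d'}\,\mathbf x_j+o_\P(1),
\]
where $\bar d'$ is the average of these parameters. Lemmas \ref{lem:mean} and \ref{lem:conc} give $\bar d'/m\to\rho$. By Lemma \ref{lem:seq}, the degree vectors satisfy $\norm{d(n)-d'(n)}\le\sqrt n\norm{L-L'}=o_\P(m)$, so the primes may be removed. Since $g_A(\lambda)=\lambda/(\lambda^2-I_*)$, the second limit follows.
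\end{proof}

\section{AI statement}
This paper was written by an AI model. The proofs have not been formally verified, and no simulations were run. The two numerical values in the introduction are illustrations and play no role in the proofs.

\end{document}
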